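# The Price of Self-Confidence in $p$-Norm Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-confident $p$-norm algorithms of Auer, Cesa-Bianchi, and Gentile compete with linear predictors whose loss is not known in advance. We ask how far the leading constants of their bounds can be lowered, by any algorithm, in the worst case over the dimension. In the normalization used here, their squared constant is $8(p-1)$, where $p\ge2$. For regression with a known noise level we find the exact minimax loss, whose squared constant is $p-1$. For classification with an unknown noise level we find the optimal constant for every $p$. Its square lies strictly between $p-1$ and $p$, and the matching lower bound uses instances and comparison vectors of norm at most one. For regression with an unknown noise level and unbounded labels, the optimal squared constant lies strictly between $p$ and $p+3$, and it equals $4$ for $2\le p\le2.01$. Thus, in both problems, not knowing the noise level costs as much as raising $p$ by a bounded positive amount.

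*Key Words:* on-line prediction; $p$-norm algorithms; lower bounds; leading constants; martingale inequalities.

## 1. INTRODUCTION

This paper is about the cost of adapting to noise in on-line linear prediction. An algorithm sees instances of $p$-norm at most $X$ and predicts their labels one at a time. Its cumulative loss $L_T$ is compared with that of a vector $u$ of $q$-norm at most $U$, where $p\ge2$ and $1/p+1/q=1$. Up to lower-order terms, the bounds we consider are

$$L_T\le L_{u,T}+c\,UX\sqrt{2L_{u,T}} \tag{1}$$

for regression with square loss, and

$$L_T\le \tfrac12D_{u,T}+\tfrac c2\,UX\sqrt{D_{u,T}} \tag{2}$$

for randomized classification. Here $L_{u,T}$ is the square loss of $u$ and $D_{u,T}$ is its hinge loss. We call either quantity the *noise level*.

A constant learning rate tuned to the noise level gives $c^2=p-1$. Auer, Cesa-Bianchi, and Gentile [1, Theorems 3.1 and 3.2] tune the rate to the algorithm's own loss instead, and obtain $c^2=8(p-1)$ in both problems. They leave a careful comparison of leading constants aside. We show that the factor $8$ can be replaced by a bounded additive term, and that this term cannot be removed.

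| Problem | Best possible $c^2$ | Theorems |
|---|---|---|
| Regression, noise level known | $p-1$ | 2.1 |
| Regression, noise level unknown | more than $p$, at most $p(p+4)/(p+1)$ | 3.1, 3.2 |
| The same, for $2\le p\le2.01$ | $4$ | 3.1, 3.2 |
| Classification, noise level unknown | $\gamma_p^2\in(p-1,p)$ | 4.1, 4.2 |

All entries are worst cases over the dimension, and regression labels are arbitrary reals. The lower bounds are proved for $U=X=1$. The algorithms for unknown noise work for every given $U$ and do not need to know $X$. The number $\gamma_p$ is the root of equation (10) below, and $\gamma_p^2-(p-1)\to2\ln2-1$ as $p\to\infty$.

We start with an informal example. We then review earlier work, fix the model, and outline the proofs.

### 1.1. A One-Dimensional Example

Let every instance be the number $1$, and let $U=1$. When the labels $y_t$ are large compared with the predictions $\hat y_t$, the regret is about $|\sum y_t|-\sum y_t\hat y_t$, and $2L_{u,T}$ is about $\sum y_t^2$.

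Suppose one positive label is repeated many times. Then $\sum y_t$ outgrows $(\sum y_t^2)^{1/2}$, so an algorithm satisfying (1) must eventually predict close to $1$ or above. At that moment we present a label $-M$ that dwarfs the whole past. Relative to predicting zero, the algorithm loses about $M$ and the vector $u=-1$ gains about $M$. Since $\sqrt{2L_{u,T}}\approx M$, this forces $c\ge2$. An algorithm that knew the noise level could have ignored the first phase.

In high dimension and for $p>3$, the adversary can gain still more after the large label. Section 3 makes this precise.

### 1.2. Relation to Earlier Work

For $p=2$, each of our constants has a known counterpart, and our contribution concerns $p>2$. Theorem 2.1 for $p=2$ is due to Cesa-Bianchi, Long, and Warmuth [3]. The number $\gamma_2\approx1.3069$ is the constant in Davis's inequality for stopped Brownian motion [4]. Harvey, Liaw, Perkins, and Randhawa [7] showed that it governs the optimal anytime regret for two experts. Our Section 4 follows their plan of solving a continuous problem first.

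The constant $2$ is that of Osękowski's sharp inequality between the first moments of a Hilbert space martingale and of its square function [13]. For $p=2$, our first regression algorithm is an on-line version of that inequality. The correspondence between martingale inequalities and regret bounds is developed in [5, 14].

For $p>2$, the earlier dimension-free bounds known to us multiply $p-1$ by a fixed factor. Dual averaging [11] gives $2(p-1)$ for bounded linear losses and an unknown horizon. Scale-free mirror descent [12] gives $8(p-1)$ for unbounded ones. Mayo [10] and Sakaue [16] have recently obtained minimax small-loss bounds for linear and convex optimization on $\ell_p$ balls. They measure losses differently, and the constants studied here are not the subject of those results.

The factor $p-1$ is the sharp smoothness constant of $L_p$ [2]. Rio [15] showed that it is also sharp in the corresponding martingale inequality. Our lower bounds use the classical two-point example behind this sharpness.

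### 1.3. The Model and the Constants

In trial $t$ the algorithm receives $x_t\in\mathbb R^n$, predicts $\hat y_t$, receives $y_t$, and incurs a loss $l_t$. We put $L_T=\sum_{t\le T}l_t$ and $X_T=\max\{\|x_t\|_p: t\le T,\ l_t>0\}$.

In *regression*, $y_t,\hat y_t\in\mathbb R$, and
$$l_t=\tfrac12(y_t-\hat y_t)^2,\qquad L_{u,T}=\sum_{t\le T}\tfrac12(y_t-u\cdot x_t)^2.$$
In *classification*, $y_t\in\{-1,1\}$, $\hat y_t\in[-1,1]$, and
$$l_t=\tfrac12(1-y_t\hat y_t),\qquad D_{u,T}=\sum_{t\le T:\ l_t>0}\max\{0,1-y_tu\cdot x_t\}.$$
Here $l_t$ is the probability that a random guess with mean $\hat y_t$ is wrong. Both losses are convex in $\hat y_t$, so randomizing $\hat y_t$ cannot lower the expected loss.

Set $U=X=1$. We call $c$ *achievable* if, for every $n$, some algorithm satisfies (1), respectively (2), up to an additive constant. The bound must hold for all $T$, all sequences with $\|x_t\|_p\le1$, and all $u$ with $\|u\|_q\le1$. The additive constant may depend on $n$. This only strengthens the lower bounds, and our upper bounds do not depend on $n$. We write $\Gamma_p$ for the infimum of the achievable constants in regression.

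For $\theta\ne0$, let $\theta^*$ be the vector with components $\operatorname{sign}(\theta_i)|\theta_i|^{p-1}/\|\theta\|_p^{p-1}$. It is the gradient of the $p$-norm at $\theta$, and it satisfies $\|\theta^*\|_q=1$ and $\theta^*\cdot\theta=\|\theta\|_p$. We put $0^*=0$.

In the lower bounds we identify $\mathbb R^n$, $n=2^N$, with the functions of $N$ independent uniform signs $\xi_1,\dots,\xi_N$. Norms and inner products are then taken with respect to the uniform measure. Multiplying instances by $n^{-1/p}$ and comparison vectors by $n^{-1/q}$ restores the usual convention. If $\theta$ does not depend on $\xi_j$, then for $s>1$,

$$\|\theta(1\pm h\xi_j)\|_s=\mu_s(h)\|\theta\|_s,\qquad \mu_s(h)^2=1+(s-1)h^2+O(h^4), \tag{3}$$

where $\mu_s(h)=\big(\tfrac12|1+h|^s+\tfrac12|1-h|^s\big)^{1/s}$. We call $\theta/\|\theta\|_p$ the *radial instance* for $\theta$. We call $\xi_j\theta/\|\theta\|_p$, with $\xi_j$ a sign not used before, a *splitting instance*.

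A *fair strategy* is a finite tree of trials. Each internal node specifies an instance of norm at most one and a two-valued random label of mean zero. At a leaf we put $\theta=\sum y_tx_t$ and $V=\sum y_t^2$. The strategy *beats* $c$ if $\mathbb E\|\theta\|_p>c\,\mathbb E\sqrt V$.

### 1.4. Outline of the Proofs

Let $r(s)=\|\theta+sx\|_p$. Hölder's inequality gives

$$(r^p)''\le p(p-1)r^{p-2}\|x\|_p^2,\quad\text{that is,}\quad rr''\le(p-1)\big(\|x\|_p^2-(r')^2\big)\ \text{ where } r>0. \tag{4}$$

The usual analysis keeps only the consequence $(r^2/2)''\le(p-1)\|x\|_p^2$. But (4) also says that an instance cannot both move the norm at full speed and exploit its full curvature. Radial instances do the first, and splitting instances do the second.

In classification, the optimal adversary switches between these two kinds of instance, and we solve the resulting differential equation exactly. In regression a single trial can outweigh the whole past, so a local calculation is not enough. There we integrate (4) into a refined smoothness inequality that holds for steps of any length.

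## 2. REGRESSION WITH A KNOWN NOISE LEVEL

We first establish the benchmark against which adaptation is measured.

**THEOREM 2.1.** *Let $p\ge2$ and $B>0$. Consider the regression sequences in $\mathbb R^n$ such that $\|x_t\|_p\le1$ and $L_{u,T}\le B$ for some $\|u\|_q\le1$. The supremum over $n$ of the minimax value of $L_T$ on these sequences is*
$$B+\sqrt{2(p-1)B}+\tfrac12(p-1).$$

*Proof.* For each $\lambda>0$, the $p$-norm algorithm started at zero with a suitable constant rate satisfies
$$L_T\le(1+\lambda)L_{u,T}+\tfrac12(1+1/\lambda)(p-1); \tag{5}$$
see [6] or [1, Lemma 3.3]. Taking $\lambda=\sqrt{(p-1)/(2B)}$ gives the upper bound.

For the lower bound, fix $h\in(0,1)$ and $N$. Let $u_0$ be the constant function $\mu_q(h)^{-N}$. In trial $j\le N$, present
$$x_j=\xi_j\big(u_{j-1}/\|u_{j-1}\|_q\big)^{q-1},$$
which has $p$-norm one. Choose a sign $\epsilon_j$ with $\epsilon_j\hat y_j\le0$, and put $u_j=u_{j-1}(1+h\epsilon_j\xi_j)$.

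By (3), $\|u_j\|_q=\mu_q(h)^{j-N}$, so $\|u_N\|_q=1$. Averaging over $\xi_{j+1},\dots,\xi_N$ shows that, whatever the later choices,
$$u_N\cdot x_j=u_j\cdot x_j=h\epsilon_j\|u_{j-1}\|_q .$$
The sum of the squares of these numbers is
$$S=h^2\,\frac{1-\mu_q(h)^{-2N}}{\mu_q(h)^2-1}.$$
Give trial $j$ the label $y_j=(1+\sqrt{2B/S})\,h\epsilon_j\|u_{j-1}\|_q$. Then $L_{u_N,N}=B$, while
$$L_N\ge\tfrac12\sum y_j^2=\tfrac12\big(\sqrt S+\sqrt{2B}\big)^2.$$
Letting $N\to\infty$ and then $h\to0$ gives $S\to1/(q-1)=p-1$. ∎

If a bound $|y_t|\le Y$ is known, the same leading constant is available without knowing $B$. Indeed, run the algorithms (5) with $\lambda=1/j$, $j\ge1$, and clip their predictions to $[-Y,Y]$. The Aggregating Algorithm [17] loses at most $Y^2\ln(j(j+1))$ more than the $j$th of them. The cost found in the next section is therefore due to unbounded labels, which the model of [1] allows.

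## 3. REGRESSION WITH AN UNKNOWN NOISE LEVEL

The algorithm of Fig. 1 depends on an increasing polynomial $P$ on $[0,1]$. We use one of
$$P_1(s)=ps+\frac{3p}{p+1},\qquad P_2(s)=2+2s+\frac{(1-s)^2}4 .$$

> **Initialization:** $\theta=0$, $V=0$.
>
> **For** $t=1,2,\dots$:
> - Let $\rho\in[0,1]$ maximize $\rho\|\theta\|_p-\sqrt{VP(\rho^2)}$, and put $w_t=\rho\,\theta^*$.
> - Receive $x_t$ and predict $\hat y_t=Uw_t\cdot x_t$.
> - Receive $y_t$ and put $g_t=(y_t-\hat y_t)x_t$.
> - Add $g_t$ to $\theta$, and add $\|g_t\|_p^2$ to $V$.
>
> **FIG. 1.** The regression algorithm.

**THEOREM 3.1.** *Run the algorithm of Fig. 1 with $P=P_1$ and $p\ge2$, or with $P=P_2$ and $2\le p\le2.01$. For every regression sequence, every $T$, and every $\|u\|_q\le U$,*
$$L_T\le L_{u,T}+A+\sqrt{2AL_{u,T}+A^2},\qquad A=P(1)U^2X_T^2 .$$
*In particular, $\Gamma_p^2\le p(p+4)/(p+1)$ for all $p\ge2$, and $\Gamma_p^2\le4$ for $2\le p\le2.01$.*

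**THEOREM 3.2.** *For all $p\ge2$ we have $\Gamma_p^2\ge4$. For $p\ge3$ we have $\Gamma_p^2\ge p+1/(p-2)$.*

Put $k_T=(p-1)U^2X_T^2$. Since $P_1(1)\le4(p-1)$, Theorem 3.1 implies
$$L_T\le L_{u,T}+4k_T+4\sqrt{\tfrac12k_TL_{u,T}+k_T^2}.$$
This is the bound of [1] with an extra factor $\frac12$ under the root. By Theorem 3.2, no smaller factor works for all $p$.

The two theorems also show that $\Gamma_p$ is constant on an interval to the right of $2$, although the constant of Theorem 2.1 is strictly increasing there. We have not optimized the endpoint $2.01$. It cannot be moved beyond $3$.

The upper bound rests on three lemmas. The first refines the smoothness inequality of [2] by its last term, and is proved in Appendix A.

**LEMMA 3.1.** *Let $p\ge2$, $\theta\neq0$, and $m=\theta^*\cdot g$. Then*
$$\|\theta+g\|_p^2\le\|\theta\|_p^2+2\|\theta\|_p\,m+(p-1)\|g\|_p^2-\tfrac13(p-2)m^2 .$$

The second lemma is a dual form of the first. Given $w$ and $w'$, write $w=\rho\,\phi^*$ with $\rho\ge0$ and $\|\phi\|_p=1$, and put
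$$\rho'=\|w'\|_q,\qquad m=\phi\cdot w',\qquad \Lambda=\rho'^2-m^2\ge0. \tag{6}$$

**LEMMA 3.2.** *With the notation (6), $\|w'-w\|_q^2$ is at most each of the following:*

*(a) $(p-1)\big(\Lambda+(\rho-m)^2\big)$;*

*(b) $p\Lambda+\frac{3p}{p+4}(\rho-m)^2$;*

*(c) $\frac54\Lambda+(\rho-m)^2+\frac14(\rho-\rho')^2$, provided $p\le2.01$.*

*Proof.* Let $\|g\|_p=1$, and put
$$a=\phi^*\cdot g,\qquad \zeta=(g-a\phi)\cdot w',\qquad K=p-1-\tfrac13(p+1)a^2\ge0.$$
Apply Lemma 3.1 to $(\lambda-sa)\phi$ and $sg$. For all real $\lambda$ and $s$ (by continuity when $\lambda=sa$), this gives
$$\|\lambda\phi+s(g-a\phi)\|_p^2\le\lambda^2+Ks^2.$$
Pairing with $w'$ yields $(\lambda m+s\zeta)^2\le\rho'^2(\lambda^2+Ks^2)$. The determinant condition for this inequality between quadratic forms gives $\zeta^2\le K\Lambda$. Hence
$$g\cdot(w'-w)=\zeta+a(m-\rho)\le\sqrt{K\Lambda}+|a|\,|\rho-m|.$$
Parts (a) and (b) follow by the Cauchy–Schwarz inequality and maximizing over $g$, because
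$$K+a^2\le p-1,\qquad \frac Kp+\frac{(p+4)a^2}{3p}=\frac{p-1+a^2}p\le1 .$$
Part (c) is proved in Appendix B. ∎

**LEMMA 3.3.** *Let $\psi>0$ be differentiable on the unit ball of the $q$-norm. Suppose that for all $w,w'$ in the ball,*
$$\|w'-w\|_q^2\le\psi(w')^2-\big(\psi(w)+\nabla\psi(w)\cdot(w'-w)\big)^2. \tag{7}$$
*Put $\theta_t=\sum_{i\le t}g_i$ and $V_t=\sum_{i\le t}\|g_i\|_p^2$. Let $w_{t+1}$ maximize $\theta_t\cdot w-\sqrt{V_t}\,\psi(w)$ over the ball. Then every $u$ in the ball satisfies*
$$\sum_{t\le T}(u-w_t)\cdot g_t\le\psi(u)\sqrt{V_T}.$$

*Proof.* Let $\Phi_t$ be the value of the maximum, so that $\Phi_0=0$. Write $w=w_t$, $w'=w_{t+1}$, and $\tau=\psi(w)+\nabla\psi(w)\cdot(w'-w)$. First-order optimality of $w$ gives $\theta_{t-1}\cdot w'\le\Phi_{t-1}+\sqrt{V_{t-1}}\,\tau$. By Hölder's inequality, the Cauchy–Schwarz inequality, and (7),
$$\theta_t\cdot w'\le\Phi_{t-1}+g_t\cdot w+\sqrt{V_{t-1}}\,\tau+\|g_t\|_p\|w'-w\|_q\le\Phi_{t-1}+g_t\cdot w+\sqrt{V_t}\,\psi(w').$$
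Thus $\Phi_t\le\Phi_{t-1}+g_t\cdot w_t$. Sum over $t$ and use $\Phi_T\ge\theta_T\cdot u-\sqrt{V_T}\,\psi(u)$. ∎

*Proof of Theorem 3.1.* The vectors $w_t$ of Fig. 1 are those of Lemma 3.3 for $\psi(w)=P(\|w\|_q^2)^{1/2}$. We verify (7).

Let $\delta$ be the coefficient of $s^2$ in $P$, and evaluate $P$ and $P'$ at $\rho^2$. We have $\nabla\psi(w)\cdot(w'-w)=P'\rho(m-\rho)/\sqrt P$ and $\rho'^2-\rho^2-2\rho(m-\rho)=\Lambda+(\rho-m)^2$. So the right-hand side of (7) equals
$$P'\Lambda+\frac{P'(P-\rho^2P')}{P}(\rho-m)^2+\delta(\rho'^2-\rho^2)^2. \tag{8}$$

For $P=P_1$ we have $P'=p$ and $\delta=0$. The middle coefficient is smallest at $\rho=1$, where it equals $3p/(p+4)$. Lemma 3.2(b) gives (7).

For $P=P_2$, put $d=1-\rho^2$. Then $P\le4$, $P'=2-d/2\ge3/2$, and
$$P'(P-\rho^2P')-P=2d-d^2+d^3/8\ge d.$$
The middle coefficient is therefore at least $1+d/4$, and (8) is at least
$$\tfrac54\Lambda+(\rho-m)^2+\tfrac d4\big(\Lambda+(\rho-m)^2\big)+\tfrac{\rho^2}4(\rho-\rho')^2 .$$
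Since $\Lambda+(\rho-m)^2\ge(\rho-\rho')^2$, Lemma 3.2(c) gives (7).

Finally, apply Lemma 3.3 to $u/U$. Convexity of the square loss and the bound $V_T\le2X_T^2L_T$ yield
$$L_T-L_{u,T}\le\sum_{t\le T}(u-Uw_t)\cdot g_t\le U\sqrt{P(1)V_T}\le\sqrt{2AL_T}.$$
Solving for $L_T$ finishes the proof. ∎

*Proof of Theorem 3.2.* We first show that $c$ is not achievable if some fair strategy beats it. Let $N$ be the depth of the strategy. Multiply all labels by $\lambda>0$, and at each leaf take $u=\theta^*$. The labels have conditional mean zero, so every algorithm has $\mathbb EL_T\ge\frac12\lambda^2\mathbb EV$. Also $L_{u,T}\le\frac12\lambda^2V-\lambda\|\theta\|_p+N/2$. Hence
$$\mathbb E\big[L_T-L_{u,T}-c\sqrt{2L_{u,T}}\big]\ge\lambda\big(\mathbb E\|\theta\|_p-c\,\mathbb E\sqrt V\big)-N/2-c\sqrt N,$$
which is unbounded in $\lambda$.

We now build the strategy. Fix $r\ge1$ and positive integers $J$ and $M$. The first phase presents the constant instance $1$ up to $M$ times. Its label is $1/M$ with probability $M^2/(M^2+1)$, and $-M$ otherwise. If $-M$ never occurs, the strategy stops with $\|\theta\|_p=1$ and $V=1/M$.

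The label $-M$ occurs with probability $(1+o(1))/M$. Its first occurrence ends the phase, with $M-1\le\|\theta\|_p\le M$ and $V\le M^2+1$. If $r=1$, the strategy stops here. Otherwise it presents $J$ splitting instances, with equiprobable labels $\pm h\|\theta\|_p$. Here $\theta$ is the current sum and $h>0$ solves $\mu_p(h)^J=r$. By (3), these trials multiply $\|\theta\|_p$ by $r$. They add at most $M^2S_J$ to $V$, where
$$S_J=\frac{h^2(r^2-1)}{\mu_p(h)^2-1}\longrightarrow\frac{r^2-1}{p-1}\qquad(J\to\infty).$$
Put $S_J=0$ if $r=1$.

As $M\to\infty$, we get $\mathbb E\|\theta\|_p\to1+r$ and $\limsup\mathbb E\sqrt V\le\sqrt{1+S_J}$. Therefore
$$\Gamma_p^2\ge\frac{(1+r)^2}{1+(r^2-1)/(p-1)}.$$
The choice $r=1$ gives $4$. For $p\ge3$, the choice $r=p-2$ gives $(p-1)^2/(p-2)=p+1/(p-2)$. ∎

## 4. CLASSIFICATION WITH AN UNKNOWN NOISE LEVEL

We begin by defining the constant. Let $z_0=\sqrt{p-2}$, and let $F$ be the continuously differentiable function on $[0,\infty)$ with
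$$F(z)=-\sqrt{p-1-z^2}\quad(z\le z_0),\qquad F''(z)=(p-1)e^{(z^2-z_0^2)/2}\quad(z\ge z_0), \tag{9}$$
where $F(z_0)=-1$ and $F'(z_0)=z_0$. This function is convex and increasing. Its unique zero $\gamma=\gamma_p>z_0$ is the solution of
$$\gamma\left(\frac{z_0}{p-1}+\int_{z_0}^{\gamma}e^{(s^2-z_0^2)/2}\,ds\right)=e^{(\gamma^2-z_0^2)/2}, \tag{10}$$
as the proof of Lemma 4.1 shows. Define
$$f(z)=\begin{cases}F(z)/F'(\gamma),&z\le\gamma,\\ z-\gamma,&z\ge\gamma,\end{cases}\qquad H(z)=zf'(z)-f(z).$$

The algorithm is given in Fig. 2. Clipping with a moving knot $1-\alpha$ is an idea of [1]. The weights and the knot are chosen differently here.

> **Initialization:** $\theta=0$, $v=0$.
>
> **For** $t=1,2,\dots$:
> - Receive $x_t$. If $x_t=0$, predict $0$ and make no update.
> - Otherwise set
> $$\bar v=\max\{v,\ 3\gamma\|x_t\|_p+\gamma U\|x_t\|_p^2\},\qquad z=\|\theta\|_p/\bar v,\qquad \varepsilon=\gamma\|x_t\|_p/\bar v,$$
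> $$w_t=Uf'(z)\,\theta^*,\qquad \alpha=UH(z)e^{\varepsilon}\|x_t\|_p^2/(2\bar v).$$
> - Predict $w_t\cdot x_t/(1-\alpha)$, clipped to $[-1,1]$.
> - Receive $y_t$. If $l_t>0$, add $y_tx_t$ to $\theta$ and set $v=\bar v+\Delta$, where $\Delta=e^{3\varepsilon}l_t\|x_t\|_p^2/\bar v$.
>
> **FIG. 2.** The classification algorithm.

**THEOREM 4.1.** *Let $p\ge2$. For every classification sequence, every $T$, and every $\|u\|_q\le U$, the algorithm of Fig. 2 satisfies*
$$L_T\le\tfrac12D_{u,T}+\tfrac a2\sqrt{D_{u,T}}+\tfrac32a^2+3\gamma_pa,\qquad a=\gamma_pUX_T .$$

**THEOREM 4.2.** *Let $p\ge2$ and $0<c<\gamma_p$. There is a dimension $n$ such that, for every algorithm,*
$$L_T-\tfrac12D_{u,T}-\tfrac c2\sqrt{D_{u,T}}$$
*is unbounded above over the classification sequences with $\|x_t\|_p\le1$ and the vectors with $\|u\|_q\le1$.*

In the notation of [1], the best coefficient of $\sqrt{k_TD_{u,T}}$ in a bound valid for all $U$ is thus $\gamma_p/(2\sqrt{p-1})$, against $\sqrt2$ in that paper. This coefficient is about $0.653$ at $p=2$ and tends to $1/2$.

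Both proofs use the following properties of $f$.

**LEMMA 4.1.** *(a) We have $p-1<\gamma_p^2<p$, and $\gamma_p^2-(p-1)\to2\ln2-1$ as $p\to\infty$.*

*(b) The function $f$ is convex and $C^1$, and it is $C^2$ except at $\gamma$. Also $f'(0)=0$ and $f(z)\ge z-\gamma$.*

*(c) For $z>0$, $z\ne\gamma$, we have $f''(z)\le H(z)$ and $(p-1)f'(z)/z\le H(z)$. The first is an equality on $[z_0,\gamma)$, and the second on $(0,z_0]$.*

*(d) We have $0<H\le\gamma$, and $H$ is constant on $[\gamma,\infty)$. The function $\ln H$ is nondecreasing and $\gamma$-Lipschitz.*

*Proof.* Put $K=zF'-F$. On $[0,z_0]$, direct computation gives
$$K=\frac{p-1}{\sqrt{p-1-z^2}},\qquad (p-1)F'=zK,\qquad F''=\frac K{p-1-z^2}\le K.$$
In particular, $F''$ is continuous at $z_0$. On $[z_0,\infty)$, both $K$ and $F''$ start at $p-1$ and have derivative $zF''$. Hence $K=F''$ there, which gives (10). On the same range, $(zK)'=(1+z^2)K\ge(p-1)F''$, so $zK\ge(p-1)F'$.

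For (a), use
$$F(z)=-1+z_0(z-z_0)+\int_{z_0}^z(z-s)F''(s)\,ds.$$
At $z=\sqrt{p-1}$, bound $F''$ by $\sqrt e\,z^2$. This gives $F(z)\le-\lambda+\frac12\sqrt e\,\lambda^2<0$, where $\lambda=z/(z+z_0)\le1$. At $z=\sqrt p$, the bound $F''>p-1$ gives $F(z)>2(p-2)/(z+z_0)^2\ge0$.

For the limit, integrate $(F/z)'=K/z^2$ from $z_0$ to $\gamma$. With $S=(\gamma^2-z_0^2)/2<1$, we obtain
$$\int_0^S\frac{(p-1)z_0}{(z_0^2+2s)^{3/2}}\,e^s\,ds=1.$$
The fraction tends to $1$ uniformly, so $S\to\ln2$. This proves (a).

Part (b) is now immediate, and so is (c) for $z<\gamma$. For $z>\gamma$ we have $f''=0$, $H=\gamma$, and $(p-1)/z<\gamma$ by (a). Finally, $H(0)>0$ and $0\le H'=zf''\le\gamma H$ on $(0,\gamma)$, which gives (d). ∎

*Proof of Theorem 4.1.* Let $\Phi(\theta,v)=Uvf(\|\theta\|_p/v)$, with $\Phi(0,0)=0$. Then $\partial_v\Phi=-UH<0$. We claim that every trial with $l_t>0$ increases $\Phi$ by at most $y_t\hat y_t$.

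This is trivial if $x_t=0$, so assume $x_t\ne0$ and drop the index $t$. The choice of $\bar v$ ensures $\varepsilon<1/3$ and $\alpha\le e^{1/3}/2<1$. In particular, $\varepsilon e^{3\varepsilon}\le1$. Replacing $v$ by $\bar v$ does not increase $\Phi$.

Next we move $\theta$. Put $r(s)=\|\theta+syx\|_p$ for $0\le s\le1$. The function $s\mapsto\Phi(\theta+syx,\bar v)$ is $C^1$, and it is $C^2$ outside a finite set. By (4) and Lemma 4.1(c,d), its second derivative is
$$U\left(\frac{f''\,(r')^2}{\bar v}+f'\,r''\right)\le\frac{U\|x\|_p^2}{\bar v}H(r/\bar v)\le2\alpha .$$
So $\theta'=\theta+yx$ satisfies
$$\Phi(\theta',\bar v)\le\Phi(\theta,\bar v)+y\,w\cdot x+\alpha. \tag{11}$$

Then we move $v$. As $s$ runs over $[\bar v,\bar v+\Delta]$, the quantity $\min\{\gamma,\|\theta'\|_p/s\}$ falls by at most $\gamma\Delta/\bar v$. Moreover $\gamma^2\Delta/\bar v=e^{3\varepsilon}l\varepsilon^2\le\varepsilon$. Lemma 4.1(d) gives
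$$H(\|\theta'\|_p/s)\ge e^{-\varepsilon}H(\|\theta'\|_p/\bar v)\ge e^{-2\varepsilon}H(z).$$
Integrating over $s$, we get
$$\Phi(\theta',\bar v+\Delta)\le\Phi(\theta',\bar v)-2l\alpha. \tag{12}$$

Since $2l=1-y\hat y$, inequalities (11) and (12) bound the total increase by $y\,w\cdot x+\alpha y\hat y$. If the prediction was not clipped, this equals $y\hat y$. If it was clipped, then $l>0$ forces $y\hat y=-1$ and $y\,w\cdot x\le-(1-\alpha)$. The claim holds in both cases.

Let $M$ be the number of trials with $l_t>0$, and write $D=D_{u,T}$ and $X=X_T$. After trial $T$, Lemma 4.1(b) and the claim give
$$M-D-\gamma Uv\le u\cdot\theta-\gamma Uv\le\Phi(\theta,v)\le M-2L_T. \tag{13}$$

It remains to bound $v$. Put $A=3\gamma X+\gamma UX^2$ and $G(v)=(v-A-X)_+^2$. In a trial with $l>0$, replacing $v$ by $\bar v$ leaves $G$ unchanged. We also have $\Delta\le X$. Since $e^{3\varepsilon}\le1/(1-3\varepsilon)$, we have $\Delta\le l\|x\|_p^2/(\bar v-3\gamma\|x\|_p)$ as well. Therefore
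$$G(\bar v+\Delta)-G(\bar v)\le2\Delta(\bar v-A)_+\le2lX^2 .$$
Summing gives $v\le A+X+X\sqrt{2L_T}$.

Substituting into (13) and using $\gamma\ge1$, we find $2L_T\le D+a\sqrt{2L_T}+b$, where $b=a^2+4\gamma a$. Hence $\sqrt{2L_T}\le a+\sqrt D+\sqrt b$. Substituting this back gives $2L_T\le D+a\sqrt D+\frac32(a^2+b)$, which is the stated bound. ∎

*Proof of Theorem 4.2.* We construct a fair strategy with symmetric labels that beats $c$, and then convert its labels to signs.

Choose $\max\{1,c\}<c_1<c_2<\gamma$ and a small $h>0$. The first trial has the constant instance $1$ and label $\pm1$. Afterwards, write $v=\sqrt V$ and $z=\|\theta\|_p/v$ for the current values. The strategy stops if $z\ge c_1$. Otherwise it presents a splitting instance if $z<z_0$, and the radial instance if $z\ge z_0$. The label is $\pm hv$ with equal probabilities. (For $p=2$ and $\theta=0$, it presents the constant instance.)

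The next values are $v'=v\sqrt{1+h^2}$ and, in the two cases respectively,
$$z'=\frac{z\,\mu_p(h/z)}{\sqrt{1+h^2}},\qquad z'=\frac{|z\pm h|}{\sqrt{1+h^2}} .$$
For small $h$ we always have $z'\le c_2$. If $p>2$, then $z$ also stays at least $\min\{1,z_0/2\}$. Indeed, radial trials start at $z\ge z_0$, and splitting trials increase $z$ by (3). If $p=2$, all trials are radial, and $f$ extends to an even $C^2$ function near zero.

Choose $\eta>0$ so that $W=-f-\eta$ is positive on $[0,c_2]$. Taylor expansion gives, uniformly over the reachable states,
$$\mathbb E[v'W(z')\mid v,z]=v\Big(W(z)+\tfrac{h^2}2\big(W-zW'+\mathcal LW\big)(z)+o(h^2)\Big).$$
Here $\mathcal LW=(p-1)W'/z$ in a splitting trial, and $\mathcal LW=W''$ in a radial trial. By the equality cases of Lemma 4.1(c), $\mathcal LW=-H$ in both. Since $W-zW'=H-\eta$, the coefficient of $h^2/2$ is $-\eta$.

We can thus fix $h$ and $\delta>0$ so that each trial multiplies $vW(z)$ by at most $1-\delta$ in conditional expectation. Let $E_N$ be the event that the strategy has not stopped after $N$ trials. Since $W$ is bounded away from zero, $\mathbb E[v\,1_{E_N}]\to0$, where $v$ is taken after trial $N$. As $v\ge1$, also $\Pr(E_N)\to0$. The strategy truncated at a large depth $N$ therefore satisfies
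$$\kappa:=\mathbb E\big[\|\theta\|_p-c\sqrt V\big]\ge(c_1-c)(1-\Pr(E_N))-c\,\mathbb E[v\,1_{E_N}]>0.$$
This fixes the dimension $n=2^N$.

Now take $\lambda>0$, and consider a node with instance $x$ and labels $\pm\sigma$. Replace it by repeated trials with instance $(\lambda\sigma/\lceil\lambda\sigma\rceil)x$ and independent uniform labels $\pm1$. Continue until their sum reaches $\pm\lceil\lambda\sigma\rceil$, and follow the branch of that sign. The number of repetitions has mean $\lceil\lambda\sigma\rceil^2$ and is independent of the branch.

The final sum $\sum y_tx_t$ is then $\lambda\theta$, where $\theta$ belongs to the leaf reached. The total length $T$ has finite mean. Conditioning on the leaf and applying Jensen's inequality gives $\mathbb E\sqrt T\le\lambda\mathbb E\sqrt V+\sqrt N$.

Take $u=\theta^*$. Every term $1-y_tu\cdot x_t$ is nonnegative, so $D_{u,T}\le T-\lambda\|\theta\|_p\le T$. For every algorithm, $2L_T=T-\sum y_t\hat y_t$, and the last sum has mean zero by optional stopping. Hence
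$$\mathbb E\big[2L_T-D_{u,T}-c\sqrt{D_{u,T}}\big]\ge\lambda\kappa-c\sqrt N,$$
which is unbounded in $\lambda$. ∎

The same proofs settle the anytime constant for linear losses. Suppose a learner chooses $\|w_t\|_q\le1$ and then receives $g_t$ with $\|g_t\|_p\le1$. In Fig. 2, take $U=1$ and replace $\|x_t\|_p$ by $1$, $l_t$ by $\frac12$, and $y_tx_t$ by $g_t$. Then (11), (12), and the bound on $v$ give
$$\Big\|\sum_{t\le T}g_t\Big\|_p-\sum_{t\le T}w_t\cdot g_t\le\gamma_p\big(\sqrt T+4\gamma_p+1\big)\quad\text{for all }T.$$
The sequences of Theorem 4.2 show that no smaller coefficient of $\sqrt T$ works in all dimensions.

## 5. CONCLUSIONS AND OPEN PROBLEMS

We have compared the best dimension-free leading constants with and without knowledge of the noise level. For every $p\ge2$ they satisfy
$$p-1<\gamma_p^2<p<\Gamma_p^2<p+3 .$$
Adaptation therefore always has a cost, and the cost is strictly larger for unbounded regression than for classification. In both problems its relative size vanishes as $p$ grows.

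We have not determined $\Gamma_p$ for $p>2.01$. It would be interesting to locate the point of $[2.01,3]$ at which it first leaves the value $2$, and to decide whether $\Gamma_p^2-p$ converges.

The classification lower bound uses $UX=1$, where the hinge loss is linear. The best constant for a prescribed large value of $UX$ may be smaller than $\gamma_p$. Our lower bounds also use a dimension exponential in the depth of the strategy, and we do not know how fast the constants for fixed $n$ approach their worst-case values.

## APPENDIX A: PROOF OF LEMMA 3.1

We compare the norm with the solution of (4) taken with equality. We then bound that solution by a parabola touching it at two symmetric points. The second step is the device used for $\ln\cosh$ in [8], and it is closely related to the Kearns–Saul inequality [9].

Let $\|g\|_p=1$, $r=\|\theta\|_p$, and $a=\theta^*\cdot g$. We must show that, for $s\ge0$,
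$$\|\theta+sg\|_p^2\le r^2+2ras+\big(p-1-\tfrac13(p-2)a^2\big)s^2. \tag{A.1}$$
If $|a|=1$, then $g=\pm\theta/r$ and (A.1) is clear. Otherwise let $\nu$ solve
$$\nu\nu''=(p-1)(1-\nu'^2),\qquad\nu(0)=r,\qquad\nu'(0)=a.$$
Differentiation shows that $(1-\nu'^2)\nu^{2p-2}$ is a constant $\kappa>0$. Thus $|\nu'|<1$, the function $\nu$ is bounded away from zero, and it exists on all of $\mathbb R$. Also $\nu''=(p-1)\kappa\nu^{1-2p}>0$.

We have $(\nu^p)''=p(p-1)(\nu^p)^{1-2/p}$. By (4), the difference $d(s)=\|\theta+sg\|_p^p-\nu(s)^p$ satisfies $d''\le Cd_+$ for some constant $C$, with $d(0)=d'(0)=0$. Gronwall's inequality gives $d\le0$ for $s\ge0$. It therefore suffices to prove (A.1) with $\nu(s)^2$ on the left.

The function $\nu$ attains a minimum. Otherwise it would be bounded on a half-line, where $\nu''$ would be bounded below by a positive constant, which is impossible. Translate the variable so that the minimum is at $0$, and let $\tau$ be the old origin. By uniqueness of solutions, $\nu$ is now even.

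On $[0,\infty)$ the function $\nu''$ decreases, so $\nu'$ is concave. The function $Q=\nu^2/2$ has $Q''=p-1-(p-2)\nu'^2$, which is nonincreasing there. If $a=0$, the bound $Q''\le p-1$ proves (A.1).

Otherwise $\tau\ne0$, and concavity gives $\nu'(t)\ge|a|t/|\tau|$ on $[0,|\tau|]$. Hence
$$B:=\frac{Q'(\tau)}\tau=\frac1{|\tau|}\int_0^{|\tau|}Q''(t)\,dt\le p-1-\tfrac13(p-2)a^2 .$$
Since $Q'(t)/t$ is nonincreasing for $t>0$, the even function $Q(t)-Bt^2/2$ is largest at $t=\pm\tau$. It follows that
$$Q(\tau+s)\le Q(\tau)+Q'(\tau)s+Bs^2/2.$$
With $Q(\tau)=r^2/2$ and $Q'(\tau)=ra$, this proves (A.1). ∎

## APPENDIX B: PROOF OF LEMMA 3.2(c)

Put $R=\max\{\rho,\rho'\}$. There are two cases.

*Case 1: $m\ge-R/2$.* If $m\ge-3\rho'/4$, then $\rho'-m\le7(\rho'+m)$. So $(\rho'-m)^2\le7\Lambda$, and $(\rho-m)^2\le2(\rho-\rho')^2+14\Lambda$. If instead $m<-3\rho'/4$, then $\rho'<2R/3$. So $R=\rho$, and $\rho-m\le\frac32\rho\le\frac92(\rho-\rho')$. In either event,
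$$\Lambda+(\rho-m)^2\le21\big(\Lambda+(\rho-\rho')^2\big).$$
Since $21(p-2)\le1/4$, the claim follows from part (a).

*Case 2: $m<-R/2$.* For real $b$ and $z$, put
$$\beta(b,z)=|b+z|^q-|b|^q-q\operatorname{sign}(b)|b|^{q-1}z.$$
For $z\neq0$, Taylor's formula gives
$$\beta(b,z)=\tfrac12q(q-1)z^2\int_0^12(1-s)|b+sz|^{q-2}\,ds .$$

We claim that the integral lies between $(|b|+|z|)^{q-2}$ and $100^{2-q}(|b|+|z|)^{q-2}$. The lower bound is immediate. For the upper bound, normalize $|b|+|z|=1$ and observe that
$$\int_0^12(1-s)|b+sz|^{-1/2}ds\le10.$$
Indeed, if $|z|\le1/3$ then $|b+sz|\ge1/3$. Otherwise this integral is at most $2\sqrt3\cdot2\sqrt2<10$. Jensen's inequality with exponent $2(2-q)\le1$ now proves the claim. Consequently,
$$\beta(b',z)\le100^{2-q}\beta(b,z)\quad\text{whenever }|b'|\ge|b|. \tag{B.1}$$

Put $Z=w'-m\phi^*$. Since $\phi\cdot Z=0$, we have $\|b\phi^*+Z\|_q^q-|b|^q=\sum_i\beta(b\phi_i^*,Z_i)$ for every real $b$. Compare $b=m-\rho$ with $b=m$ using (B.1). This gives
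$$\|w'-w\|_q^q-(\rho-m)^q\le100^{2-q}\big(\rho'^q-|m|^q\big).$$
Convexity of $s\mapsto s^{2/q}$ gives both
$$\|w'-w\|_q^2-(\rho-m)^2\le\tfrac2q\|w'-w\|_q^{2-q}\big(\|w'-w\|_q^q-(\rho-m)^q\big)$$
and $\Lambda\ge\frac2q|m|^{2-q}(\rho'^q-|m|^q)$. Finally, $\|w'-w\|_q\le2R\le4|m|$ and $2-q\le0.01$. Combining these bounds,
$$\|w'-w\|_q^2-(\rho-m)^2\le400^{2-q}\Lambda\le\tfrac54\Lambda.\qquad∎$$

## REFERENCES

1. P. Auer, N. Cesa-Bianchi, and C. Gentile, Adaptive and self-confident on-line learning algorithms, *J. Comput. System Sci.* **64** (2002), 48–75.
2. K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.
3. N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, *IEEE Trans. Neural Networks* **7** (1996), 604–619.
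4. B. Davis, On the $L^p$ norms of stochastic integrals and other martingales, *Duke Math. J.* **43** (1976), 697–704.
5. D. J. Foster, A. Rakhlin, and K. Sridharan, Online learning: Sufficient statistics and the Burkholder method, *in* "Proceedings, 31st Conference on Learning Theory," 2018.
6. C. Gentile and N. Littlestone, The robustness of the $p$-norm algorithms, *in* "Proceedings, 12th Annual Conference on Computational Learning Theory," pp. 1–11, 1999.
7. N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, Optimal anytime regret for two experts, *in* "Proceedings, 61st IEEE Symposium on Foundations of Computer Science," 2020.
8. T. S. Jaakkola and M. I. Jordan, Bayesian parameter estimation via variational methods, *Statist. Comput.* **10** (2000), 25–37.
9. M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, *in* "Proceedings, 14th Conference on Uncertainty in Artificial Intelligence," 1998.
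10. J. J. Mayo, Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls, arXiv:2610.36097, 2026.
11. Y. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* **120** (2009), 221–259.
12. F. Orabona and D. Pál, Scale-free online learning, *Theoret. Comput. Sci.* **716** (2018), 50–69.
13. A. Osękowski, Two inequalities for the first moments of a martingale, its square function and its maximal function, *Bull. Polish Acad. Sci. Math.* **53** (2005), 441–449.
14. A. Rakhlin and K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, *in* "Proceedings, 30th Conference on Learning Theory," 2017.
15. E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, *J. Theoret. Probab.* **22** (2009), 146–163.
16. S. Sakaue, Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization, arXiv:2611.27572, 2026.
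17. V. Vovk, Competitive on-line statistics, *Internat. Statist. Rev.* **69** (2001), 213–248.
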